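\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\RDF}{R_{\mathrm{DF}}}
\newcommand{\gsp}{\gamma_{\mathrm{sp}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Ordering The Relays For Coherent Decode-Forward In A Gaussian Network with $N$ relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of relay order and power allocation for coherent
decode-forward in a real Gaussian network with one source, $N$ full-duplex
relays, single antennas and a power constraint at each node. For nonnegative
gains and any topology, a greedy order and a fixed power allocation come
within $\log\log N+O(1)$ bits of the best decode-forward rate. This gives a
min-cut formula for that rate, whose worst-case error is
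$\log(\frac1\pi\ln N)+o(1)$ bits. The order of the gap is optimal: unless
P${}={}$NP, no polynomial-time algorithm comes within
$(\frac14-\epsilon)\log\log N$ bits. We then show that two extensions are much
harder, unless NP has quasi-polynomial-time algorithms. With gains of both
signs, the rate cannot be approximated within $(\log N)^{1-\epsilon}$ bits,
although independent inputs lose at most $\frac12\log(N+1)$ bits. For partial
decode-forward in which each message part has its own route, the rate per unit
power at low power cannot be approximated within a factor
$2^{(\log N)^{1-\epsilon}}$, even with nonnegative gains.
\end{abstract}

%----------------------------------------------------
\section{Introduction}\label{sec:intro}
The study of relaying begins with the three-terminal channel of van der Meulen \cite{meulen}, for which Cover and El Gamal \cite{cover} develop decode-forward and partial decode-forward. A relay that has decoded shares a message with the source, so the two can transmit coherently. In a Gaussian network, $N$ nodes transmitting coherently can deliver $N$ times as much power as with independent signals.

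Decode-forward has since been carried over to many relays. In \cite{xie04}, \cite{xie05} and \cite{kramer}, Xie and Kumar and Kramer, Gastpar and Gupta let the relays decode one after another along a route. This achieves the capacity of physically degraded networks, where the channel dictates the order \cite{xie05}, \cite{reznik}. In \cite{tangvu}, Tang and Vu add a private message part for each relay and seek a compact rate expression for an arbitrary topology. Noisy network coding \cite{nnc} and distributed decode-forward \cite{ddf} approach the capacity of every Gaussian relay network, but their guarantees lose a number of bits linear in $N$. A recent preprint reports that the capacity itself is uncomputable \cite{uncomp}.

However, the rates in \cite{xie05}, \cite{kramer} and \cite{tangvu} must be maximized over all relay orders, jointly with the input distribution. Ong and Motani study this problem in \cite{ong1} and \cite{ong2}. Their exact algorithm takes factorial time in the worst case. Their polynomial-time heuristic is optimal for independent inputs, but with coherent inputs it can lose about $\frac12\log N$ bits (Section \ref{sec:special}). Related routing problems are NP-hard under a shared energy budget \cite{maric} or a half-duplex constraint \cite{ezzeldin}, and neither feature is present here. To our knowledge, it has remained open how much of the coherent gain can be found efficiently, and whether the rate has a formula with no maximization over orders.

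In this paper, we answer both questions for real, single-antenna, full-duplex networks with individual power constraints. For nonnegative gains, which include the path-loss model of \cite{xie04} and \cite{ong1}, we give a scheme and a min-cut formula that are within $\log\log N+O(1)$ bits of the best decode-forward rate. We prove that a gap of this order is unavoidable in polynomial time unless P${}={}$NP. For gains of both signs, we show that a gap of $(\log N)^{1-\epsilon}$ bits is unavoidable unless NP has quasi-polynomial-time algorithms. Under the same assumption, the low-power rate of general message splitting is hard to approximate even for nonnegative gains. The hardness results concern decode-forward rates rather than capacity, and they use designed gain matrices rather than node positions in the plane.

%----------------------------------------------------
\section{Preliminaries}\label{sec:pre}
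\subsection{Gaussian Relay Networks}
Let node $0$ be the source, nodes $1,\dots,N$ the relays and node $N+1$ the destination. Node $k$ receives
\begin{align}
Y_k=\sum_{i\neq k}g_{ik}X_i+Z_k,
\end{align}
where the gains are real, fixed and known everywhere, and the $Z_k$ are independent $\mathcal N(0,1)$ noises. Each node has average power at most $1$. Unequal powers and noise variances can be absorbed into the gains. We say that $k$ \emph{hears} $i$ if $g_{ik}\ne0$.

A set $D\subseteq\{1,\dots,N+1\}$ containing $N+1$ lists the nodes that must decode. If $D=\{N+1\}$, relays may be left unused. The convention of \cite{tangvu} is $D=\{1,\dots,N+1\}$. A \emph{route} is a sequence of distinct nodes $\rho_0=0,\rho_1,\dots,\rho_r$ that contains $D$. Nodes off the route are silent. Block Markov encoding and sliding window decoding achieve the decode-forward rate \cite{xie05}, \cite{kramer}
\begin{align}\label{eq:df}
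\RDF=\max_\rho\sup\min_{1\le k\le r}
I(X_{\rho_0},\dots,X_{\rho_{k-1}};Y_{\rho_k}|X_{\rho_k},\dots,X_{\rho_r}),
\end{align}
where the supremum is over joint input distributions with $\E X_i^2\le1$.

\subsection{Definitions and Notation}
\begin{itemize}
\item $\log$ has base $2$, and $C(x)=\frac12\log(1+x)$. We write $i\prec k$ if $i$ precedes $k$ on the route.
\item A \emph{plan} is a route together with a finite list of \emph{beams}. A beam is a real vector $b$, indexed by the nodes, that vanishes off the route. It stands for one Gaussian signal, sent by node $i$ with amplitude $b_i$. The power of node $i$ is $p_i=\sum_bb_i^2$.
\item A beam is \emph{usable} by a route node $k$ if every node in its support precedes $k$. Define
\begin{align}
\snr_k=\sum_{b\text{ usable by }k}\Big(\sum_ig_{ik}b_i\Big)^2 .
\end{align}
The \emph{SNR of the plan} is the minimum of $\snr_k$ over the route nodes $k\ne0$.
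\item $\gamma^*$ is the supremum of the SNR over plans with all $p_i\le1$.
\item $\gsp$ is the supremum of the sum of the SNRs over finite families of plans whose powers add up to at most $1$ at each node. Thus $\gsp\ge\gamma^*$.
\item A \emph{cut} is a set $S$ of nodes with $0\in S$ and $D\not\subseteq S$. Define
\begin{align}\label{eq:beta}
\beta=\min_{S}\max_{k\notin S}\Big(\sum_{i\in S}|g_{ik}|\Big)^2 .
\end{align}
\end{itemize}

Multiplying all gains by $\lambda$ multiplies $\gamma^*$, $\gsp$ and $\beta$ by $\lambda^2$. By the triangle inequality for the Euclidean norm over the usable beams, every plan satisfies
\begin{align}\label{eq:amp}
\sqrt{\snr_k}\le\sum_{i\prec k}|g_{ik}|\sqrt{p_i}.
\end{align}

The following lemmas are proved in Appendix \ref{app:lemmas}. The first is the standard Gaussian form of \eqref{eq:df}.

\begin{lem}\label{lem:gauss}
$\RDF=C(\gamma^*)$.
\end{lem}

\begin{lem}\label{lem:hilbert}
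Let $\mathcal B$ be a finite list of finitely supported real vectors indexed by the integers. Let $t_0<\dots<t_J$ be integers, and let $\mathcal B_j$ consist of the vectors in $\mathcal B$ that vanish at every $i>t_{j-1}$. Then
\begin{align*}
\sum_{j=1}^J(t_j-t_{j-1})\sum_{b\in\mathcal B_j}\Big(\sum_{i\le t_{j-1}}\frac{|b_i|}{t_j-i}\Big)^2\le\pi^2\sum_{b\in\mathcal B}\|b\|^2 .
\end{align*}
\end{lem}

The quantity $\gsp$ describes partial decode-forward by \emph{message splitting}, in which each message part is sent with its own plan and the parts are superimposed or time-shared. A part whose plan has SNR $\gamma$ has rate at most $C(\gamma)$, even if all other parts are cancelled. If it spends the same energy in a fraction $\alpha$ of the time, its rate is at most $\alpha C(\gamma/\alpha)$. Both are at most $\gamma/(2\ln2)$, so the total rate is at most $\gsp/(2\ln2)$. If all power constraints equal $P$ and $P\to0$, time sharing attains $(1-o(1))P\gsp/(2\ln 2)$. Hence $\gsp/(2\ln2)$ is the rate per unit power of message splitting at low power.

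%----------------------------------------------------
\section{A Coherent Decode-Forward Scheme}\label{sec:scheme}
Consider a network with nonnegative gains and arbitrary topology. The scheme ranks the relays by received amplitude, and then uses a power allocation that depends only on positions along the route.

Start with $S=\{0\}$. While $D\not\subseteq S$, append to the route a node $k\notin S$ that maximizes $\sum_{i\in S}g_{ik}$, and add it to $S$. This takes $O(N^2)$ arithmetic operations. Let $\rho_0,\dots,\rho_r$ be the resulting route, and put
\begin{align}
c_j=\binom{2j}{j}4^{-j},\qquad
\Lambda_N=\sum_{j=0}^Nc_j^2\le1+\frac{1+\ln N}{\pi},
\end{align}
where the inequality follows from $c_j^2\le1/(\pi j)$ for $j\ge1$. The signaling is
\begin{align}\label{eq:signal}
X_{\rho_i}=\frac1{\sqrt{\Lambda_N}}\sum_{l=i}^{r-1}c_{l-i}W_l ,
\end{align}
where the $W_l$ are independent $\mathcal N(0,1)$, and in block $j$ the codeword $W_l$ carries the message of block $j-l$.

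The $c_j$ are the entries of the square root of the triangular all-ones matrix. This factorization is known from the theory of Schur multipliers \cite{bennett} and from differentially private counting \cite{fhu}. Power allocations that decay polynomially along a route are used in \cite{xie04} for particular geometries.

\begin{thm}\label{thm:scheme}
For every network with $N$ relays and nonnegative gains, the scheme achieves $C(\beta/\Lambda_N^2)$, and
\begin{align}\label{eq:main}
C(\beta)-\log\Lambda_N\le C(\beta/\Lambda_N^2)\le\RDF\le C(\beta).
\end{align}
Moreover, the supremum of $C(\beta)-\RDF$ over these networks is $\log(\frac1\pi\ln N)+o(1)$ as $N\to\infty$.
\end{thm}

For a thousand relays, $\log\Lambda_N$ is less than $1.9$ bits.

\begin{proof}
We prove the two bounds and then give a network that meets the gap.

\subsection{Upper bound}
Fix a plan with all $p_i\le1$ and a cut $S$. The route contains $D$, so it leaves $S$. Its first node $k$ outside $S$ has all its predecessors in $S$, and \eqref{eq:amp} gives $\snr_k\le(\sum_{i\in S}|g_{ik}|)^2$. Hence $\gamma^*\le\beta$, whatever the signs of the gains.

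\subsection{Achievability}
Each set $S$ from which the algorithm selects a node is a cut. Therefore
\begin{align}\label{eq:greedy}
\sum_{i<k}g_{\rho_i\rho_k}\ge\sqrt\beta,\qquad 1\le k\le r.
\end{align}
Since $r\le N+1$, the signaling \eqref{eq:signal} meets the power constraints. The beam of $W_l$ is supported on $\rho_0,\dots,\rho_l$. For $l<k$ it is usable by $\rho_k$, where it arrives with amplitude
\begin{align*}
a_l=\frac1{\sqrt{\Lambda_N}}\sum_{i\le l}c_{l-i}\,g_{\rho_i\rho_k}.
\end{align*}
From $\sum_jc_jz^j=(1-z)^{-1/2}$ we have $\sum_{j=0}^nc_jc_{n-j}=1$ for all $n\ge0$. Thus
\begin{align*}
\sum_{l<k}c_{k-1-l}\,a_l
&=\frac1{\sqrt{\Lambda_N}}\sum_{i<k}g_{\rho_i\rho_k}\sum_{l=i}^{k-1}c_{k-1-l}\,c_{l-i}\\
&=\frac1{\sqrt{\Lambda_N}}\sum_{i<k}g_{\rho_i\rho_k}.
\end{align*}
By the Cauchy--Schwarz inequality, the left side is at most $(\Lambda_N\,\snr_{\rho_k})^{1/2}$. With \eqref{eq:greedy}, this gives $\snr_{\rho_k}\ge\beta/\Lambda_N^2$. Lemma \ref{lem:gauss} and $\Lambda_N\ge1$ now give \eqref{eq:main}.

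\subsection{Tightness}
Let $M=\lfloor N/\ln N\rfloor$ and $H_M=\sum_{j=1}^M1/j$. Set $g_{0k}=H_M$ for $1\le k\le M$ and
\begin{align*}
g_{ik}=\frac1{k-i},\qquad1\le i<k\le N+1,
\end{align*}
with all other gains zero. For any cut $S$, the smallest $k\notin S$ has $\sum_{i\in S}g_{ik}\ge H_M$. Hence $\beta\ge H_M^2=(1-o(1))\ln^2N$.

Take a plan with SNR $\gamma$ and all $p_i\le1$. Its route need not be increasing. Let $0=t_0<\dots<t_J=N+1$ be the route nodes that exceed all their predecessors. Every predecessor of $t_j$ is at most $t_{j-1}$. Apply Lemma \ref{lem:hilbert} to the beams restricted to the relays. If $t_j>M$, then $t_j$ does not hear the source, so the sum over $\mathcal B_j$ is at least $\snr_{t_j}\ge\gamma$. The differences $t_j-t_{j-1}$ for these $j$ add up to at least $N+1-M$. Therefore
\begin{align*}
(N+1-M)\gamma\le\pi^2N,
\end{align*}
and $\gamma^*\le\pi^2+o(1)$. When all gains are multiplied by $\lambda\to\infty$, the gap $C(\lambda^2\beta)-C(\lambda^2\gamma^*)$ tends to
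\begin{align*}
\tfrac12\log(\beta/\gamma^*)\ge\log(\tfrac1\pi\ln N)-o(1).
\end{align*}
This matches $\log\Lambda_N$ up to $o(1)$.
\end{proof}

\subsection{Special Networks}\label{sec:special}
Suppose that the gains are nonnegative and that some minimizing cut in \eqref{eq:beta} is heard by only one outside node. The cut-set bound then limits the capacity to $C(\beta)$, so the scheme is within $\log\Lambda_N$ bits of capacity.

The heuristic of \cite{ong1} appends the node that maximizes the received power $\sum_{i\in S}g_{ik}^2$. By the Cauchy--Schwarz inequality, it attains SNR at least $\beta/(N+1)$ with independent inputs. It is therefore within $\frac12\log(N+1)$ bits of $\RDF$ for gains of any sign.

That loss can occur with nonnegative gains, even if the beams are optimized afterwards. Let $D=\{N+1\}$ and $N\ge4$. Let relays $1,\dots,N-1$ hear the source with gain $1$ and reach the destination with gain $1/(N-1)$. Let relay $N$ hear only the source, with gain $\sqrt{2/(N-1)}$. Then $\gamma^*=1$, but the heuristic places relay $N$ before the destination, which limits the SNR to $2/(N-1)$. With the gains scaled up, the loss approaches $\frac12\log\frac{N-1}2$ bits.

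%----------------------------------------------------
\section{Hardness of Ordering the Relays}\label{sec:hard}
For a fixed route, the best SNR is the value of a semidefinite program. Its variables are the matrices $\sum bb^{\mathsf T}$, with the beams grouped by the last route node in their support. Any difficulty therefore lies in the choice of route.

In this section the gains are rational and $N$ is large. We call a problem \emph{quasi-NP-hard} if a polynomial-time algorithm for it would solve every problem in NP in time $2^{(\log n)^{O(1)}}$.

\begin{thm}\label{thm:hard}
There is a constant $c$ such that the following hold for every $\epsilon\in(0,1)$, both for $D=\{N+1\}$ and for $D=\{1,\dots,N+1\}$.
\begin{itemize}
\item[(a)] For nonnegative gains, it is NP-hard to distinguish $\gamma^*\ge1$ from $\gamma^*\le c/\sqrt{\log N}$.
\item[(b)] For gains of both signs, it is quasi-NP-hard to distinguish $\gamma^*\ge1$ from $\gsp\le2^{-(\log N)^{1-\epsilon}}$.
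\item[(c)] For nonnegative gains, it is quasi-NP-hard to distinguish $\gsp\ge\frac14$ from $\gsp\le2^{-(\log N)^{1-\epsilon}}$.
\end{itemize}
\end{thm}

\begin{proof}
We reduce from label cover, as is done for threshold activation processes in \cite{chen}. There a budget limits the number of labels chosen. Here every node has its own power, so the limit must come from competition between beams. We build small networks, called selectors, that can serve any one label but cannot serve many at once.

\subsection{Label cover}
An instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\phi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ of the vertices satisfies $e=(u,v)$ if $\phi_e(\sigma_u)=\sigma_v$. The \emph{value} is the largest fraction of edges that a labeling satisfies. We use two published results.
\begin{itemize}
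\item[(L1)] For every constant $\alpha>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-\alpha}$, on instances of size $n$ with $|\Sigma|\le n$. This is due to Dinur and Steurer \cite{dinur}, building on \cite{moshkovitz}.
\item[(L2)] For every integer $\ell\ge1$, a 3SAT formula of size $n$ can be turned in time $n^{O(\ell)}$ into an instance with $|\Sigma|=2^{O(\ell)}$. Its value is $1$ if the formula is satisfiable and at most $4^{-\ell}$ otherwise \cite{almss}, \cite{raz}.
\end{itemize}

Let $m\ge2$ be a power of two. Let $\F$ be the smallest field of characteristic two with at least $\max(|\Sigma|,m)$ elements, and regard $\Sigma$ as a subset of $\F$. Enlarge the alphabet to $\Sigma'=\Sigma\times\F$ by setting $\phi_e(a,\omega)=(\phi_e(a),\omega)$. This does not change the value.

Let $\mathcal H$ be the family of maps $h:\Sigma'\to\{1,\dots,m\}$, indexed by $(\alpha_1,\alpha_2,\alpha_3)\in\F^3$, in which $h(a,\omega)$ is given by the first $\log m$ bits of $\alpha_1a+\alpha_2\omega+\alpha_3$. For uniform $h\in\mathcal H$, the values $h(x)$, $x\in\Sigma'$, are uniform and pairwise independent.

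\subsection{Network generation}
A \emph{selector} with $T$ rounds has \emph{feeders}, each with a \emph{stamp} in $\{0,\dots,T-1\}$, and \emph{label nodes} $(t,s)$ for $1\le t\le T$ and $1\le s\le m$. Each part of the theorem uses its own type.
\begin{itemize}
\item Type (a): $T=2^m$. The feeders are $i=-T,\dots,T-1$, and feeder $i$ has stamp $\max(i,0)$. Label node $(t,s)$ hears feeder $i$ with gain $2^{1-s}$ if $1\le t-i\le2^s$. The labels thus correspond to different scales along the route.
\item Type (b): $T=1$. There are $m$ feeders of stamp $0$. The gain matrix from feeders to label nodes is $1/m$ times an $m\times m$ Hadamard matrix.
\item Type (c): as in type (b), but $m$ is a power of four and the gain matrix is $1/\sqrt m$ times the identity.
\end{itemize}

The network has the following nodes and links, and all other gains are zero.
\begin{itemize}
\item There are \emph{clocks} $K_0,\dots,K_T$, and $K_0$ is the source.
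\item For each $(v,h)\in V\times\mathcal H$ there is a copy of the selector, with label nodes $L(v,h,t,s)$. A feeder of stamp $\tau$ hears $K_\tau$ with gain $1$.
\item For $u\in U$, $x\in\Sigma'$ and $1\le t\le T$ there is a \emph{test node} $A(u,x,t)$. Each edge $e=(u,v)$ with $\phi_e(x)$ defined and each $h\in\mathcal H$ add $1/(\deg(u)|\mathcal H|)$ to its gain from $L(v,h,t,h(\phi_e(x)))$.
\item A \emph{collector} $B(u,t)$ hears every $A(u,x,t)$, $x\in\Sigma'$, with gain $1$.
\item Clock $K_t$ hears every $B(u,t)$, $u\in U$, with gain $\deg(u)/|E|$.
\item The last clock $K_T$ is heard with gain $1$ by all other relays and by the destination. The destination hears no other node.
\end{itemize}
The network can be built in time polynomial in $|E|$, $|\Sigma|$, $m$ and $T$.

\subsection{Instances of value one}
Let $\sigma$ be a labeling over $\Sigma'$ that satisfies every edge. Start the route at $K_0$. For $t=1,\dots,T$, append in turn the feeders of stamp $t-1$, the label nodes $L(v,h,t,h(\sigma_v))$, the test nodes $A(u,\sigma_u,t)$, the collectors $B(u,t)$ and the clock $K_t$. Then append all remaining nodes, with the destination last.

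Each clock and each chosen test node sends a beam of its own with amplitude $1$. In each round, the chosen label nodes share one beam with all amplitudes $1$, and so do the collectors. Since $\phi_e(\sigma_u)=\sigma_v$ on every edge, each chosen test node receives amplitude $1$. So do the feeders, the collectors, the clocks and the nodes after $K_T$. It remains to serve the label $s=h(\sigma_v)$ in copy $(v,h)$.

\subsubsection{Type (a)}
Partition the feeders into consecutive groups of size $2^{s-1}$, and give each group one beam with all amplitudes $1$. The window $\{t-2^s,\dots,t-1\}$ contains a complete group, whose stamps are below $t$. Its beam is usable by $(t,s)$ and arrives with amplitude $2^{s-1}2^{1-s}=1$. Every node has power at most $1$, so $\gamma^*\ge1$.

\subsubsection{Type (b)}
Use the Hadamard vector of label $s$ as the beam. Again $\gamma^*\ge1$.

\subsubsection{Type (c)}
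A satisfying labeling over $\Sigma$ gives one over $\Sigma'$ for each $\omega\in\F$, by attaching $\omega$ to every label. We form one plan for each $\omega$. In copies with $\alpha_2\ne0$, feeder $s$ sends a beam of amplitude $\sqrt m$. In copies with $\alpha_2=0$, no label node is chosen. The test nodes then receive amplitude $1-1/|\F|\ge\frac12$, so each plan has SNR at least $\frac14$.

Now divide all powers by $|\F|$. If $\alpha_2\ne0$, each $s$ occurs for exactly $|\F|/m$ values of $\omega$, so each feeder of that copy has total power $1$. Every other node has total power at most $1$. Hence $\gsp\ge\frac14$.

\subsection{Instances of small value}
Assume that the value is at most $m^{-2}$. Consider any plan with SNR at least $1$, with arbitrary powers $p_i$. Every route node other than the source hears one of its predecessors. In particular, $K_T$ is on the route. Its outgoing links play no role for the nodes that precede it.

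Below, expectations are over a uniform edge $e=(u,v)$ and independent uniform $h\in\mathcal H$ and $s\in\{1,\dots,m\}$. Fix a round $t\ge1$ such that $K_t\prec K_T$ or $t=T$. Call $u$ \emph{active} if $B(u,t)\prec K_t$, and let $\theta$ be the probability that $u$ is active. By \eqref{eq:amp} at $K_t$,
\begin{align}\label{eq:clock}
1\le\E\big[\mathbf 1\{u\text{ active}\}\sqrt{p_{B(u,t)}}\big].
\end{align}
Let $f_v(h,s)$ be the square root of the power of $L(v,h,t,s)$ if this node precedes $K_t$, and $0$ otherwise. Appendix \ref{app:round} shows that
\begin{align}\label{eq:round}
\theta\le\E f+\sqrt{\E f^2/m}.
\end{align}
We now use the selectors to show that few label nodes precede $K_t$.

\subsubsection{Type (a)}
Suppose that all $p_i\le\Gamma$. The route may skip clocks or visit them out of order. Let $0=t_0<\dots<t_J=T$ be the indices of the clocks on the route that are not preceded by a clock of larger index. Every clock before $K_{t_j}$ has index at most $t_{j-1}$. A feeder before $K_T$ must follow the clock of its stamp. Hence every feeder $i$ before $K_{t_j}$ has $i\le t_{j-1}$.

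Fix one copy of the selector and restrict all beams to its feeders. Let $n_j$ be the number of its label nodes of round $t_j$ that precede $K_{t_j}$. Each of them has SNR at least $1$, and its usable beams lie in the list $\mathcal B_j$ of Lemma \ref{lem:hilbert}. The gains from a feeder $i<t$ to the label nodes of round $t$ add up to at most
\begin{align*}
\sum_{s:\,2^s\ge t-i}2^{1-s}\le\frac4{t-i}.
\end{align*}
A sum of squares of nonnegative numbers is at most the square of their sum, so
\begin{align*}
n_j\le16\sum_{b\in\mathcal B_j}\Big(\sum_{i\le t_{j-1}}\frac{|b_i|}{t_j-i}\Big)^2 .
\end{align*}
The $2T$ feeders have total power at most $2T\Gamma$, and Lemma \ref{lem:hilbert} gives
\begin{align*}
\sum_{j=1}^J(t_j-t_{j-1})\,n_j\le32\pi^2T\Gamma .
\end{align*}
Average this over $(v,h)$. The differences $t_j-t_{j-1}$ add up to $T$, so $\E n_j\le32\pi^2\Gamma$ for some $j$.

Take $t=t_j$. Then $\E f\le32\pi^2\Gamma^{3/2}/m$ and $\E f^2\le\Gamma$, while \eqref{eq:clock} gives $\theta\ge\Gamma^{-1/2}$. Substituting in \eqref{eq:round}, we get
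\begin{align*}
1\le32\pi^2\,\frac{\Gamma^2}m+\frac{\Gamma}{\sqrt m},
\end{align*}
which forces $\Gamma>\sqrt m/20$. A plan with SNR $\gamma>0$ and powers at most $1$ can be rescaled to have SNR $1$ and powers at most $\Gamma=1/\gamma$. Therefore
\begin{align}\label{eq:sounda}
\gamma^*\le20\,m^{-1/2}.
\end{align}

\subsubsection{Types (b) and (c)}
Here $t=T=1$. Let $q_1$, $q_2$ and $q_3$ be the average powers of the feeders, the label nodes and the collectors, with $u$ and $v$ weighted as above. Put $q=q_1+q_2+q_3$.

In both types the gain matrix $G$ of a selector satisfies $\|Gb\|^2=\|b\|^2/m$. So the number of label nodes of a copy that precede $K_1$ is at most the average power of its feeders. Thus $f$ is nonzero with probability at most $q_1/m$. We have $\E f^2\le q_2$, and the Cauchy--Schwarz inequality gives $\E f\le\sqrt{q_1q_2/m}$. The same inequality applied to \eqref{eq:clock} gives $\theta q_3\ge1$, and in particular $q\ge1$. From \eqref{eq:round},
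\begin{align*}
\sqrt m\le q_3\sqrt{q_2}\,(\sqrt{q_1}+1)\le2q^2 .
\end{align*}
By rescaling, every plan with SNR $\gamma$ has $q\ge\gamma\,m^{1/4}/\sqrt2$. For a family of plans with total power at most $1$ at each node, the values of $q$ add up to at most $3$. Therefore
\begin{align}\label{eq:soundb}
\gsp\le3\sqrt2\,m^{-1/4}.
\end{align}

\subsection{Choice of parameters}
For part (a), use (L1) with $\alpha=2$, and let $m$ be the largest power of two not exceeding $\log n$. Then $T=2^m\le n$, so the reduction runs in polynomial time and $m=\Omega(\log N)$. The claim follows from \eqref{eq:sounda}.

For parts (b) and (c), fix an integer $d>1/\epsilon$. Use (L2) with $\ell=2\lceil\log n\rceil^d$, and let $m=2^\ell$. The reduction runs in quasi-polynomial time, and $\log N=O(\ell^{1+1/d})$. Since $d/(d+1)>1-\epsilon$, the bound \eqref{eq:soundb} is below $2^{-(\log N)^{1-\epsilon}}$ for large $n$.

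The routes for value one contain every node, and the bounds for small value hold for every route that contains the destination. Both choices of $D$ are thus covered.
\end{proof}

If $D=\{N+1\}$, the links from $K_T$ to the relays can be deleted and the routes for value one can go from $K_T$ directly to the destination. The network is then feed-forward, as in the Gaussian model of \cite{tangvu}. We next restate parts (a) and (b) in terms of rates.

\begin{cor}\label{cor:rates}
Fix $\epsilon\in(0,\frac14)$.
\begin{itemize}
\item[(i)] Suppose that $\hat R$ satisfies
\begin{align*}
\RDF-(\tfrac14-\epsilon)\log\log N\le\hat R\le\RDF
\end{align*}
on all networks with nonnegative gains and $N$ large. If $\hat R$ is computable in polynomial time, then $\mathrm P=\mathrm{NP}$. If $\hat R$ is the minimum over cuts of a polynomial-time computable function, then $\mathrm{NP}=\mathrm{coNP}$.
\item[(ii)] For gains of both signs, it is quasi-NP-hard to approximate within $(\log N)^{1-\epsilon}$ bits any rate that always lies between $\RDF$ and $\gsp/(2\ln2)$. This includes $\RDF$ and the best rate of message splitting.
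\item[(iii)] Both statements also hold for the best rate allowed by the decoding constraints of the partial decode-forward scheme in \cite{tangvu}.
\end{itemize}
\end{cor}

\begin{proof}
For (i), multiply the gains in Theorem \ref{thm:hard}(a) by an integer $\lambda=\Theta((\log N)^{1/4})$ with $c\lambda^2\le\sqrt{\log N}$. Then either $\RDF\ge\frac14\log\log N-O(1)$ or $\RDF\le\frac12$. For large $N$, the test $\hat R\le1$ separates the two cases. If $\hat R$ is a minimum over cuts, a minimizing cut is a short certificate for the second case.

For (ii), apply Theorem \ref{thm:hard}(b) with a rational $\epsilon'<\epsilon$, and multiply the gains by $2^{\lfloor\frac12(\log N)^{1-\epsilon'}\rfloor}$. The rate is then either at least $\frac12(\log N)^{1-\epsilon'}-1$ or less than $1$.

For (iii), we show that the scheme has rate $\RDF$ on our networks, with $D=\{1,\dots,N+1\}$. We use the notation of \cite{tangvu}, with the relays numbered in decoding order. If relay $k$ does not hear the source, its private rate is at most $I(U_k;Y_k|W_0^N,X_k)=0$. If it hears the source, then the destination hears neither $k$ nor the source, and the destination's constraint for $S=\{k\}$ gives $R_k=R_{N+1}=0$. Only the common rate $R_0$ remains.

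Given $(X_k,W_k^N)$, the inputs $X_{k+1}^N$ are independent of $(U_k,W_0^{k-1})$. Hence
\begin{align*}
R_0\le I(U_k,W_0^{k-1};Y_k|X_k,W_k^N)\le I(X_0^{k-1};Y_k|X_k^N)
\end{align*}
at each relay, and $R_0\le I(X_0^N;Y_{N+1})$ at the destination. So $R_0\le\RDF$. Conversely, the choice $X_k=W_k$ with constant $U_k$ gives decode-forward with the destination last. This placement loses nothing, because no node hears the destination.
\end{proof}

%----------------------------------------------------
\section{Conclusion}
We have determined, up to a constant factor and assuming P${}\ne{}$NP, how many bits an efficient algorithm must lose when it orders the relays for coherent decode-forward with nonnegative gains. The answer is $\Theta(\log\log N)$, and a greedy order with a fixed power allocation attains it. With gains of both signs, no polynomial-time algorithm can guarantee a gap of $(\log N)^{1-\epsilon}$ bits unless NP has quasi-polynomial-time algorithms. Under the same assumption, general message splitting has no efficiently computable rate formula, even up to a factor $2^{(\log N)^{1-\epsilon}}$ at low power. We have not determined the best constant in front of $\log\log N$, which lies between $\frac14$ and $1$, or whether the problem remains hard for path-loss gains in the plane.

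\appendices
\section{Proofs of Lemmas \ref{lem:gauss} and \ref{lem:hilbert}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The $k$th term in \eqref{eq:df} equals
\begin{align*}
h(Y_{\rho_k}|X_{\rho_k},\dots,X_{\rho_r})-h(Z_{\rho_k}),
\end{align*}
where $h$ here denotes differential entropy.

Given a plan, let $X_i=\sum_bb_iW_b$ with independent $\mathcal N(0,1)$ variables $W_b$. The inputs $X_{\rho_k},\dots,X_{\rho_r}$ are functions of the $W_b$ whose beams are not usable by $\rho_k$. Conditioning on all these $W_b$ can only lower the entropy, so the $k$th term is at least $C(\snr_{\rho_k})$. Hence $\RDF\ge C(\gamma^*)$.

Conversely, take any inputs with $\E X_i^2\le1$. In $L^2$, let $e_l$ be the normalized component of $X_{\rho_l}$ orthogonal to $X_{\rho_{l+1}},\dots,X_{\rho_r}$, with $e_l=0$ if that component vanishes. Define beams $b^l_i=\E[X_ie_l]$. Then $b^l$ is supported on $\rho_0,\dots,\rho_l$, and $p_i=\E X_i^2\le1$. The best linear estimate of $Y_{\rho_k}$ from $X_{\rho_k},\dots,X_{\rho_r}$ has mean square error
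\begin{align*}
1+\sum_{l<k}\Big(\sum_ig_{i\rho_k}b^l_i\Big)^2\le1+\snr_{\rho_k}.
\end{align*}
The Gaussian distribution maximizes entropy for a given second moment, so the $k$th term is at most $C(\snr_{\rho_k})$. Hence $\RDF\le C(\gamma^*)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hilbert}]
Fix a nonzero $b$, and let $\tau$ be the largest index in its support. The function $\psi(t)=\sum_{i\le\tau}|b_i|/(t-i)$ decreases for $t>\tau$. If $b\in\mathcal B_j$, then $\tau\le t_{j-1}$, so
\begin{align*}
(t_j-t_{j-1})\,\psi(t_j)^2\le\sum_{t_{j-1}<t\le t_j}\psi(t)^2 .
\end{align*}
The total contribution of $b$ is therefore at most $\sum_{t>\tau}\psi(t)^2$. Hilbert's inequality \cite{hlp} states that the matrix with entries $1/(a+a'+1)$, $a,a'\ge0$, has norm $\pi$ on $\ell^2$. Taking $a=t-\tau-1$ and $a'=\tau-i$ bounds this sum by $\pi^2\|b\|^2$.
\end{proof}

\section{Analysis of one round}\label{app:round}
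We prove \eqref{eq:round}. If $u$ is active, then $B(u,t)$ hears a predecessor, which must be a test node $A(u,\sigma_u,t)$ for some $\sigma_u\in\Sigma'$. For inactive $u$, choose $\sigma_u$ arbitrarily.

For $v\in V$ and $x\in\Sigma'$, write
\begin{align*}
\E_h\,f_v(h,h(x))=\bar f_v+\Delta_v(x),\qquad\bar f_v=\E_{h,s}\,f_v(h,s).
\end{align*}
We read $\Delta_v(\phi_e(\sigma_u))$ as $0$ when $\phi_e(\sigma_u)$ is undefined. For active $u$, applying \eqref{eq:amp} at $A(u,\sigma_u,t)$ gives
\begin{align*}
1\le\frac1{\deg(u)}\sum_{e=(u,v)}\big(\bar f_v+|\Delta_v(\phi_e(\sigma_u))|\big).
\end{align*}
The right side is nonnegative for every $u$, so averaging over $u$ yields
\begin{align}\label{eq:theta}
\theta\le\E f+\E|\Delta_v(\phi_e(\sigma_u))| .
\end{align}

Define $\chi_x(h,s)=m\mathbf 1\{h(x)=s\}-1$. Then $\Delta_v(x)=\E_{h,s}[f_v\chi_x]$. By pairwise independence, the functions $\chi_x$ are orthogonal, and $\E\chi_x^2=m-1$. Bessel's inequality gives
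\begin{align}\label{eq:bessel}
\|\Delta_v\|^2:=\sum_{x\in\Sigma'}\Delta_v(x)^2\le m\,\E_{h,s}\,f_v^2 .
\end{align}

Now give each $v$ the label $x$ with probability $\Delta_v(x)^2/\|\Delta_v\|^2$. If $\Delta_v=0$, give it any label and read this ratio as $0$. No labeling satisfies more than a fraction $m^{-2}$ of the edges, so
\begin{align*}
\E\left[\frac{\Delta_v(\phi_e(\sigma_u))^2}{\|\Delta_v\|^2}\right]\le m^{-2}.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\begin{align*}
\E|\Delta_v(\phi_e(\sigma_u))|\le\sqrt{m^{-2}\,\E\|\Delta_v\|^2}\le\sqrt{\E f^2/m}.
\end{align*}
Together with \eqref{eq:theta}, this proves \eqref{eq:round}.

\end{document}
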